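# A Short Proof of the FreeGrad Potential Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit FreeGrad, the scale-free and parameter-free online learner of Mhammedi and Koolen (2020). Its guarantees rest on a theorem stating that an explicit potential never increases, and the published proof of that theorem depends on computer algebra. We prove the same theorem by completing a square. The argument fits on a page, works in every dimension, and leaves the algorithm, the potential and the constants unchanged. We also derive the resulting regret bounds, with and without restarts, from first principles.

## 1. Introduction

In unconstrained online convex optimization, a learner picks $\widehat{\boldsymbol w}_t\in\mathbb R^d$ in round $t$ and then observes a sub-gradient $\boldsymbol g_t$ of a convex loss at that point. Its *regret* against a comparator $\boldsymbol w\in\mathbb R^d$ is at most

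$$R_T(\boldsymbol w):=\sum_{t=1}^T\langle \boldsymbol g_t,\widehat{\boldsymbol w}_t-\boldsymbol w\rangle .$$

One would like $R_T(\boldsymbol w)$ to be of order $\|\boldsymbol w\|(\sum_t\|\boldsymbol g_t\|^2)^{1/2}$ for all $\boldsymbol w$ at once, with predictions that do not depend on the units of the losses. Given a *hint* $h_t\ge\|\boldsymbol g_t\|$ before each round, FreeGrad achieves this up to logarithms and lower-order terms.

The central result behind this guarantee is Theorem 5 of Mhammedi and Koolen (2020), which says that FreeGrad's potential is non-increasing. Their proof reduces the claim to an inequality in three real variables and differentiates in one of them. The numerator of the derivative is a quintic in that variable. Its six coefficients are long piecewise polynomials in the other two, and Mathematica certifies their signs. The authors themselves remark that this verification gives little insight.

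**Contributions.** We replace the verification by a single completion of a square. This splits the growth of the potential's exponent into two terms. The first is paid for by the learner's prediction, and the second by the factor $1/\sqrt V$ in front of the exponential. Each comparison takes a few lines, and one further inequality passes from scalars to vectors. To make the analysis self-contained, we also prove the regret bounds for FreeGrad and its restart wrapper (Theorems 6 and 7 of the original paper). We do not revisit that paper's full-matrix algorithm or its lower bounds.

**Related Work.** The potential arises in the analyses of Cutkosky and Orabona (2018) and Cutkosky (2019), which build on coin betting (Orabona and Pál, 2016). The algorithm and the three theorems below are due to Mhammedi and Koolen (2020), and theirs is the only earlier proof of the potential inequality that we know of. Mhammedi (2021) invokes it to construct a supermartingale.

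Comparable or better regret rates were later obtained for other algorithms. Jacobsen and Cutkosky (2022) use mirror descent. Zhang et al. (2024) use a different potential, which they control through a second derivative after adding a multiple of $h_t^2$ to the variance and reducing the problem to a half-line. Neither analysis gives the inequality for FreeGrad.

Several of our ingredients are standard. Inequality (6) below is a "prod" bound of the kind used by Cesa-Bianchi et al. (2007). Inequality (7) ends with the classical comparison of the logarithmic and arithmetic means. Reduction to one dimension and regret-reward duality both appear in McMahan and Orabona (2014). What we add is the decomposition (5) and the estimate of its remainder.

**Outline.** Section 2 fixes the notation and describes the idea. Section 3 states the results. Appendix A contains the whole proof of the main theorem, and Appendix B derives the regret bounds.

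## 2. Preliminaries

### 2.1 Setting and Notation

Norms are Euclidean. We write $a\vee b:=\max\{a,b\}$ and $\ln_+x:=\ln(1\vee x)$, and we use the convention $0\ln0=0$. The following is our only assumption.

**Assumption 1.** The hints satisfy $0<h_1\le h_2\le\cdots$, and $\|\boldsymbol g_t\|\le h_t$ for all $t\ge1$.

It is implied by Assumptions 1 and 2 of the original paper. Set $h_0:=h_1$, and for $t\ge0$ let

$$S_t:=\sum_{s=1}^t\langle\boldsymbol g_s,\widehat{\boldsymbol w}_s\rangle,\qquad \mathbf G_t:=\sum_{s=1}^t\boldsymbol g_s,\qquad V_t:=h_1^2+\sum_{s=1}^t\|\boldsymbol g_s\|^2 .$$

The potential is

$$\Phi_t:=S_t+\Psi(\mathbf G_t,V_t,h_t),\quad\text{where}\quad \Psi(\mathbf G,V,h):=\frac{h_1^2}{\sqrt V}\exp\left(\frac{\|\mathbf G\|^2}{2V+2h\|\mathbf G\|}\right).\tag{1}$$

### 2.2 Outlook

Take $d=1$, $h=1$ and $G\ge0$. Twice the exponent in (1) is the maximum of a quadratic:

$$\frac{G^2}{V+G}=\max_{u}\left\{2uG-u^2(V+G)\right\},\qquad\text{attained at }u=\frac G{V+G}.$$

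We expand the *next* exponent around the *current* maximizer $u$, using the identity

$$\frac{N^2}{A}=2uN-u^2A+\frac{(N-uA)^2}{A}\qquad(A>0).\tag{2}$$

Suppose the new gradient $g$ does not change the sign of the gradient sum. Then $N=G+g$ and $A=V+g^2+G+g$, and the remainder $N-uA$ is a convex combination of $g$ and $-g^2$. It is therefore at most $|g|$ in size. If the sign does change, the remainder can be slightly larger, and the AM–GM inequality bounds the excess.

## 3. Guarantees for FreeGrad

**Definition 1 (FreeGrad).** After receiving the hint $h_t$, the algorithm plays

$$\widehat{\boldsymbol w}_t:=-\mathbf G_{t-1}\cdot\frac{2V_{t-1}+h_t\|\mathbf G_{t-1}\|}{2(V_{t-1}+h_t\|\mathbf G_{t-1}\|)^2}\cdot\Psi(\mathbf G_{t-1},V_{t-1},h_t).\tag{3}$$

The main theorem, proved in Appendix A, is the following.

**Theorem 2.** *Under Assumption 1, FreeGrad satisfies $\Phi_T\le\dots\le\Phi_0=h_1$ for every $T\ge1$.*

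In particular, $R_T(\boldsymbol w)\le h_1+\|\boldsymbol w\|\|\mathbf G_T\|-\Psi(\mathbf G_T,V_T,h_T)$. Bounding the right-hand side uniformly in $\|\mathbf G_T\|$ gives the regret bound (see Appendix B.1).

**Theorem 3.** *Under Assumption 1, for every $\boldsymbol w\in\mathbb R^d$ and $T\ge1$, FreeGrad satisfies*

$$R_T(\boldsymbol w)\le\left[2\|\boldsymbol w\|\sqrt{V_T\ln_+\frac{2\|\boldsymbol w\|V_T}{h_1^2}}\right]\vee\left[4h_T\|\boldsymbol w\|\ln\frac{4h_T\|\boldsymbol w\|\sqrt{V_T}}{h_1^2}\right]+h_1 .$$

**Range-Ratio Problem.** These logarithms are large when $h_1$ is much smaller than $h_T$. The FreeRange wrapper of Mhammedi and Koolen removes this dependence. Let $\beta_t:=2+\sum_{s<t}\|\boldsymbol g_s\|/h_s$, and let $\tau$ be the round in which the current copy of FreeGrad started (initially $\tau=1$). Whenever $h_t>\beta_th_\tau$, the wrapper starts a fresh copy in round $t$. Appendix B.2 proves the following.

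**Theorem 4.** *Let $b_T:=2\sum_{t=1}^T\beta_t^2\le(T+1)^3$. Under Assumption 1, for every $\boldsymbol w\in\mathbb R^d$ and $T\ge1$, FreeRange satisfies*

$$R_T(\boldsymbol w)\le2\|\boldsymbol w\|\sqrt{2V_T\ln_+(\|\boldsymbol w\|b_T)}+h_T\big(16\|\boldsymbol w\|\ln_+(2\|\boldsymbol w\|b_T)+2\big).$$

This implies the original statement, which has $2\|\boldsymbol w\|+3$ in place of the final $2$.

## References

- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.
- A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022. arXiv:2203.00444.
- H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: minimax algorithms and normal approximations. *COLT*, 2014.
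- Z. Mhammedi. Risk-monotonicity in statistical learning. *NeurIPS*, 2021. arXiv:2011.14126.
- Z. Mhammedi and W. M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. *COLT*, 2020. arXiv:2002.12242.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NIPS*, 2016. arXiv:1602.04128.
- Z. Zhang, H. Yang, A. Cutkosky and I. Ch. Paschalidis. Improving adaptive online learning using refined discretization. *ALT*, 2024. arXiv:2309.16044.

## Appendix A. Proof of Theorem 2

We begin with a single round in one dimension.

**Lemma 5.** *Let $G\ge0$, $V>0$ and $|g|\le1$. Put*

$$N:=G+g,\qquad W:=V+g^2,\qquad u:=\frac{G}{V+G}\in[0,1),\qquad \eta:=u-\frac{u^2}2\in\left[0,\tfrac12\right).$$

*Then*

$$\frac{N^2}{W+|N|}\le\frac{G^2}{V+G}+2\ln(1+\eta g)+\ln\frac WV.\tag{4}$$

**Proof.** Let $A:=W\vee(W+N)$ and $E:=N-uA$. Completing the square as in (2) gives

$$\begin{aligned}\frac{N^2}{W+|N|}\le\frac{N^2}{A}&=2uN-u^2A+\frac{E^2}{A}\\ &\le2uN-u^2(W+N)+\frac{E^2}{W}\\ &=\frac{G^2}{V+G}+\big(2\eta g-u^2g^2\big)+\frac{E^2}{W}.\end{aligned}\tag{5}$$

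We bound the last two terms by the two logarithms in (4).

*The prediction term.* Since $\eta^2=u^2(1-u+u^2/4)\le u^2(1-\eta)$, we have

$$\eta g-\ln(1+\eta g)=\int_0^1\frac{s\,\eta^2g^2}{1+s\eta g}\,ds\le\frac{\eta^2g^2}{2(1-\eta)}\le\frac{u^2g^2}2.\tag{6}$$

*The remainder term.* Let $\theta:=\dfrac{\sqrt W-\sqrt V}{\sqrt W+\sqrt V}\in[0,1)$. We claim that $|E|\le(1+\theta)|g|$.

If $N\ge0$, then $G=u(V+G)$ gives $E=(1-u)g-ug^2$, so $|E|\le|g|$.

If $N<0$, then $g<0$ and $|E|=uW-N=|g|+uW-G$. By $V+G=V/(1-u)$ and AM–GM,

$$uW-G=W+V-\left((1-u)W+\frac V{1-u}\right)\le\big(\sqrt W-\sqrt V\big)^2=\theta g^2\le\theta|g|.$$

This proves the claim. Finally, $V/W=(1-\theta)^2/(1+\theta)^2$, and so

$$\frac{E^2}W\le(1+\theta)^2\left(1-\frac VW\right)=4\theta\le4\left(\theta+\frac{\theta^3}3+\cdots\right)=2\ln\frac{1+\theta}{1-\theta}=\ln\frac WV.\tag{7}$$

Substituting (6) and (7) into (5) yields (4). ∎

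**Proof of Theorem 2.** Clearly $\Phi_0=h_1$. Fix $t\ge1$. Dividing all gradients and hints by a positive constant preserves the predictions (3) and divides the potentials by that constant. We may therefore assume $h_t=1$.

Write $\mathbf G_{t-1}=G\boldsymbol e$ with $G\ge0$ and $\|\boldsymbol e\|=1$, where $\boldsymbol e$ is arbitrary if $G=0$. Set

$$V:=V_{t-1},\qquad g:=\langle\boldsymbol g_t,\boldsymbol e\rangle\in[-1,1],\qquad y:=\|\boldsymbol g_t\|^2-g^2\ge0 .$$

In the notation of Lemma 5, $\|\mathbf G_t\|^2=N^2+y$ and $V_t=W+y$. The lemma and the inequality $\frac y{W+y}\le\ln\frac{W+y}W$ give

$$\frac{\|\mathbf G_t\|^2}{V_t+\|\mathbf G_t\|}\le\frac{N^2}{W+|N|}+\frac y{W+y}\le\frac{G^2}{V+G}+2\ln(1+\eta g)+\ln\frac{V_t}V .$$

Let $P:=\Psi(\mathbf G_{t-1},V_{t-1},1)$. Halving and exponentiating shows that $\Psi(\mathbf G_t,V_t,1)\le(1+\eta g)P$. Since $\eta=\frac{G(2V+G)}{2(V+G)^2}$, the prediction (3) is $\widehat{\boldsymbol w}_t=-\eta P\boldsymbol e$. Hence

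$$\Phi_t\le S_{t-1}-\eta gP+(1+\eta g)P=S_{t-1}+P\le\Phi_{t-1}.$$

The last step holds because $h_{t-1}\le1$ and $\Psi$ is non-increasing in its third argument. ∎

## Appendix B. Proofs of the Regret Bounds

### B.1 Proof of Theorem 3

We separate the quadratic and linear regimes of the exponent, as Cutkosky and Orabona (2018) do, but without using the Lambert function. Put $r:=\|\boldsymbol w\|$, $x:=\|\mathbf G_T\|$ and $c:=h_1^2/\sqrt{V_T}$. By Theorem 2 and Cauchy–Schwarz,

$$R_T(\boldsymbol w)-h_1\le rx-c\exp\left(\frac{x^2}{2V_T+2h_Tx}\right).\tag{8}$$

This settles the case $r=0$, so assume $r>0$.

If $h_Tx\le V_T$, let $k:=2r\sqrt{V_T}$, $z:=x/(2\sqrt{V_T})$ and $z_0:=\sqrt{\ln_+(k/c)}$. The right-hand side of (8) is at most $kz-ce^{z^2}$, and we claim that this is at most $kz_0$. The claim is clear for $z\le z_0$. For $z>z_0$ it follows from

$$ce^{z^2}\ge ce^{z_0^2}e^{(z-z_0)^2}\ge k(z-z_0).$$

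The quantity $kz_0$ is the first bracket of the theorem.

If $h_Tx>V_T$, let $k:=4h_Tr$ and $z:=x/(4h_T)$. The right-hand side of (8) is at most $kz-ce^z$. Since $ce^z=ke^{z-\ln(k/c)}\ge k(z-\ln(k/c))$, this is at most $k\ln(k/c)$, which is the second bracket. ∎

### B.2 Proof of Theorem 4

We follow the epoch argument of Mhammedi and Koolen (2020). First, $\beta_t\le t+1$ gives $b_T\le2\sum_{t=1}^T(t+1)^2\le(T+1)^3$.

Put $r:=\|\boldsymbol w\|$, $\ell:=\ln_+(rb_T)$ and $\ell':=\ln_+(2rb_T)$. Then $\sqrt\ell\le\ell'$, because either $\ell=0$ or $\ell'=\ell+\ln2\ge\ell+\frac14\ge\sqrt\ell$.

The restarts divide rounds $1,\dots,T$ into epochs $I_1,\dots,I_m$. Let $\tau_i$ be the first round of $I_i$, let $H_i$ and $H_i'$ be its first and last hints, and let $Q_i:=\sum_{t\in I_i}\|\boldsymbol g_t\|^2$.

*Within an epoch.* We have $h_t\le\beta_tH_i$ for $t\in I_i$, and $H_i^2+\|\boldsymbol g_{\tau_i}\|^2\le\beta_{\tau_i}^2H_i^2$. So both $H_i^2+Q_i$ and $(H_i')^2$ are at most $H_i^2b_T/2$. By Theorem 3, the regret in epoch $i$ is at most

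$$H_i+\Big(\big[2r(H_i+\sqrt{Q_i})\sqrt\ell\,\big]\vee\big[4rH_i'\ell'\big]\Big)\le H_i+2r\sqrt{Q_i\ell}+4rH_i'\ell'.\tag{9}$$

*Across epochs.* The restart rule gives $H_{i+1}>\beta_{\tau_{i+1}}H_i\ge2H_i$, so $\sum_iH_i\le2h_T$. Since $H_i'\le H_{i+1}$ for $i<m$, we also have $\sum_iH_i'\le3h_T$. For $i\le m-2$,

$$Q_i\le H_{i+1}^2\sum_{t\in I_i}\frac{\|\boldsymbol g_t\|}{h_t}\le\beta_{\tau_{i+2}}H_{i+1}^2\le H_{i+2}^2 .$$

Applying Cauchy–Schwarz to the remaining epochs, of which there are at most two, gives $\sum_i\sqrt{Q_i}\le2h_T+\sqrt{2V_T}$. Summing (9) over $i$, we obtain

$$R_T(\boldsymbol w)\le2h_T+2r\sqrt{2V_T\ell}+4rh_T\sqrt\ell+12rh_T\ell'\le2r\sqrt{2V_T\ell}+h_T(16r\ell'+2).\qquad∎$$
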